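# Combining Multiple Data Visualizations Beyond the Averaging Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral method of Ma, Sun and Zou scores $K$ visualizations of $n$ samples and averages their distance matrices row by row. Its consistency theorems require $K\to\infty$, an overall correlation $\rho=o(K)$, and a signal strength above $\sqrt{n\rho/K}$. The last condition was presented as necessary for every method. We go below these requirements by using the fact that the target is a distance matrix. Our main theorem shows that a linear filter, computed from the same input, gives consistent scores and meta-distances whenever the distortions have no common approximate eigenvector with a non-negligible eigenvalue. This condition follows from the earlier ones, holds even for some pairs of almost perfectly correlated visualizations, and is necessary in the minimax sense. For weak signals and arbitrary symmetric inputs, we show that $m$ additional independent candidates lower the required signal strength to its $(m+1)$-th root. Under second-moment assumptions this threshold is exact for every $m$.

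*KEY WORDS:* data visualization; distance matrix; joint eigenvector; minimax rate; spectral method.

## 1 INTRODUCTION

Different dimension reduction algorithms distort a dataset in different ways. It is natural to ask when several visualizations can be combined so that their distortions disappear.

Ma, Sun and Zou (2023), hereafter MSZ, gave a statistical answer. They model row $i$ of each candidate's distance matrix as a rescaled copy of the true row $P^*_{i.}$ with a sub-Gaussian distortion of level $\sigma$. Their Theorems 1 and 2 state that spectral scores, and the average of the rows weighted by these scores, are consistent if
$$\rho=o(K),\qquad K=o(n),\qquad \|P^*_{i.}\|/\sigma\gg\sqrt{n\rho/K}.$$
Here $\rho$ measures the correlation among the distortions. These conditions force $K\to\infty$, whereas the main experiments of MSZ use sixteen candidates. Their Theorem 4 shows that the signal strength condition is necessary when $\rho$ is bounded. That lower bound, however, concerns an unrestricted vector estimated from a single row of each candidate.

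In this paper we use all rows together. A distance matrix has trace zero and only one positive eigenvalue. As a result, *every one of its rows* lies close to the span of a few eigenvectors, whatever the dimension or shape of the data. In the MSZ model these vectors are approximate eigenvectors of all the candidates simultaneously. We can therefore remove a distortion by filtering, even when there are too few candidates to average it out.

### 1.1 Related Works

Later consensus methods include the median embedding of Tomo and Yoneoka (2025) and the consensus multidimensional scaling of An and Tang (2025). We know of no result that weakens the MSZ conditions in their model.

Several of our ingredients have precedents. Chatterjee (2015) estimates distance matrices by singular value thresholding from independently observed entries. Lederman and Talmon (2018) suppress sensor-specific variation by multiplying operators from different sensors. The matrix $\Gamma(\lambda)$ below is the quadratic operator used by Cerjan, Loring and Vides (2022) to find approximate joint eigenvectors.

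Thresholding an average of projections, as in our Algorithm 2, is the AJIVE procedure of Feng et al. (2018). Our diversity condition is related to their requirement that the individual subspaces intersect trivially. Sergazinov, Taeb and Gaynanova (2024), Yang and Ma (2025), and Song, Yang and Ma (2026) give error bounds for such shared subspace problems. To our knowledge, the rates in that literature concern low-rank views with independent noise entries. We assume no rank bound, eigengap or independence of entries, and our guarantees hold for each row.

### 1.2 Main Contributions

- Theorem 1 gives the consistency conclusions of MSZ, for filtered scores and meta-distances, under strictly weaker hypotheses. It is non-asymptotic and uses only second moments. It also estimates each individual concordance, where MSZ estimate the direction of the concordance vector.
- Theorem 2 shows that the leading term of this bound is minimax optimal.
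- Theorems 3 and 4 determine the exact consistency threshold when $m$ further independent candidates are available, and the minimax rate for $m$ up to a logarithmic bound. For $L$ independent candidates, the required signal strength falls from $\sqrt{n/L}$ to $n^{1/(2L)}$.

Section 2.1 describes the methods, Section 2.2 gives an example, and Section 2.3 states the theory. All proofs are in the Supplement.

## 2 RESULTS

### 2.1 Filtered Meta-Visualization Methodology

Let $P^{(k)}$ be the distance matrix of candidate $k$, and let $\bar P^{(k)}_{i.}$ be its $i$-th row scaled to unit length. Rows are treated as column vectors. The MSZ eigenscore vector $\hat s_i$ is the entrywise absolute value of a leading unit eigenvector of the Gram matrix of $\bar P^{(1)}_{i.},\dots,\bar P^{(K)}_{i.}$. Their meta-distance is $\bar P^{\rm meta}_{i.}=\sum_k\hat s_{i,k}\bar P^{(k)}_{i.}$.

Put $u_0=\mathbf 1/\sqrt n$ and $A_k=P^{(k)}/\|P^{(k)}u_0\|$, with $A_k=0$ if the denominator vanishes.

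> **Algorithm 1 (agreement filter).** *Input:* $P^{(1)},\dots,P^{(K)}$ and $t>0$, by default $t=n^{-1/4}$.
> 1. Compute the MSZ meta-distances.
> 2. Compute
> $$\Gamma(\lambda)=\frac1K\sum_{k=1}^K(A_k-\lambda I)^2,\qquad F=\frac t\pi\int_{\mathbb R}\big(\Gamma(\lambda)+t^2I\big)^{-1}d\lambda .$$
>
> *Output:* the rows $\hat P_{i.}=F\bar P^{\rm meta}_{i.}$ and the scores $\tilde s_{i,k}=\cos\angle(P^{(k)}_{i.},\hat P_{i.})$.

The matrix $F$ is a contraction. It fixes any vector that is an eigenvector of all the $A_k$ with the same eigenvalue. The algorithm needs no information about which candidates are dependent.

Our second method is meant for very weak signals. It uses a *pool* of $K$ candidates and $m\ge0$ further candidates, called *voters*. Expressions such as $1\{|M|>\tau\}$ denote spectral projections.

> **Algorithm 2 (voting filter).** *Input:* $P^{(1)},\dots,P^{(K+m)}$, a noise bound $\delta$ and a threshold $\tau$.
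> 1. Compute $S=\frac1m\sum_{k>K}1\{|A_k|>\tau\}$.
> 2. Set $\hat\Pi=1\{S\ge1-\delta/\tau\}$. If $m=0$, skip step 1 and set $\hat\Pi=I$.
>
> *Output:* the rows $\check P_{i.}=\hat\Pi\,\frac1K\sum_{k\le K}\bar P^{(k)}_{i.}$.

### 2.2 An Example with Two Planar Visualizations

Let $w\in\{\pm1\}^n$ label two clusters of equal size. The true distance is $2$ within a cluster and $4$ between clusters. It is realized by the points $(\sqrt3\,w_j,\sqrt2\,e_j)\in\mathbb R^{n+1}$.

Let $\xi^{(1)}$ be a uniform sign vector. Obtain $\xi^{(2)}$ from it by flipping each sign independently with a fixed probability $q\in(0,1/2]$. Candidate $k\in\{1,2\}$ places sample $j$ at $(\frac32w_j,2\xi^{(k)}_j)\in\mathbb R^2$.

Each picture shows four clusters where there are two, and for small $q$ the pictures are nearly identical. Every linear combination of $P^{(1)}_{i.}$ and $P^{(2)}_{i.}$, even one chosen by an oracle, has squared cosine at most $(1+q/4)^{-1}+o_P(1)$ with $P^*_{i.}$. In particular, the MSZ meta-distance is inconsistent. Algorithm 1 is consistent for every such $q$. Section A.3 verifies both claims.

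### 2.3 Theoretical Justifications

#### 2.3.1 Model for Multiple Visualizations

Let $\mathcal N$ be the set of nonzero $n\times n$ pseudometric matrices $M$ of negative type, meaning that $v^\top Mv\le0$ for all $v\perp\mathbf 1$. It contains every nonzero matrix $(\|Y_i-Y_j\|)_{i,j}$ of Euclidean distances, in any dimension (Schoenberg, 1937). We assume $P^*\in\mathcal N$ and use the MSZ model
$$P^{(k)}_{i.}=c_{i,k}\big(P^*_{i.}+h_i^{(k)}\big),\tag{2.1}$$
with unknown deterministic $c_{i,k}>0$. The true concordances are $s_{i,k}=\cos\angle(P^{(k)}_{i.},P^*_{i.})$. The loss is $\ell(u,v)=1-\cos\angle(u,v)$, with $\ell(0,v)=1$. The letters $c,C$ denote positive absolute constants.

We recall the MSZ conditions, read uniformly over the rows and with the usual definition of a sub-Gaussian vector.

- **(C1a)** The $h_i^{(k)}$, $k\le K$, are identically distributed and sub-Gaussian with parameter $\sigma^2$. For a constant $c_0>0$, they satisfy $\|h_i^{(k)}\|^2=c_0\sigma^2n(1+o(1))$, except with probability at most a large negative power of $n$.
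- **(C1b)** The $K\times K$ matrix with entries $\|\mathbb E h_i^{(j)}h_i^{(k)\top}\|/\sigma^2$ has norm at most $\rho=o(K)$.
- **(C2)** $\|P^*_{i.}\|/\sigma\gg\sqrt{n\rho/K}$ and $K=o(n)$.

In place of (C1a), our theorems assume only the following.

- **(A1)** $\mathbb E\langle h_i^{(k)},v\rangle^2\le\delta^2\|P^*_{i.}\|^2\|v\|^2$ for all $i,k$ and all deterministic $v$.

Condition (C1a) implies (A1) with $1/\delta=\min_i\|P^*_{i.}\|/\sigma$, so $1/\delta$ is the signal strength.

#### 2.3.2 Guarantee for Scores and Meta-Distances

Write $E_k=A_k-P^*/\|P^*u_0\|$ for the normalized distortion of candidate $k$. We measure lack of diversity by the largest *common approximate eigenvalue*
$$\Lambda(\gamma)=\sup\Big\{|\lambda|:\ \frac1K\sum_{k=1}^K\|E_kv-\lambda v\|^2\le\gamma^2\text{ for some unit vector }v\Big\},$$
where $\sup\emptyset=0$.

**Theorem 1.** *Suppose that (A1) holds and that the candidates belong to $\mathcal N$, as the distance matrices of nonconstant embeddings do. For $t,\gamma,\omega\in(0,1]$, put*
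$$R=\omega+\mathbb P\{\Lambda(\gamma)>\omega\}+\frac t{\gamma^2}+\frac{\delta^2}{t^3}.$$
*Then, for all $n$, $K$ and $i$, Algorithm 1 satisfies*
$$\mathbb E\,\ell(\hat P_{i.},P^*_{i.})+\mathbb E\,\ell(\tilde s_i,s_i)+\mathbb E\max_{k\le K}|\tilde s_{i,k}-s_{i,k}|^2\le CR .$$

For example, $t=\delta^{1/2}$ and $\gamma=\delta^{1/6}$ make the last two terms of $R$ at most $2\delta^{1/6}$. The next result relates $\Lambda$ to familiar assumptions.

**Proposition 1.** *In the setting of Theorem 1, let $\mathcal S,\mathcal T$ be sets of at least $\beta K$ candidates each, where $\beta>0$.*

*(a) Under (C1a), $\delta:=\max_i\sigma/\|P^*_{i.}\|=O(n^{-1/2})$.*

*(b) Under (C1a), with this $\delta$ and with $\rho_{\mathcal S}$ the correlation parameter of the subfamily $\mathcal S$,*
$$\mathbb E\Lambda(\gamma)\le C\delta\Big(1+\sqrt{n\rho_{\mathcal S}/|\mathcal S|}\Big)+\gamma/\sqrt\beta .$$

*(c) If each candidate in $\mathcal S$ is independent of each candidate in $\mathcal T$, then $\mathbb E\Lambda(\gamma)\le C\sqrt\delta+3\gamma/\sqrt\beta$.*

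**Corollary 1.** *Suppose that the candidates belong to $\mathcal N$ and satisfy (C1a), and take $t=n^{-1/4}$. All three losses in Theorem 1 tend to zero under the condition*

- **(D)** $\Lambda(\gamma_n)\to0$ in probability for some $\gamma_n$ with $n^{-1/8}\ll\gamma_n\le1$.

*Condition (D) holds under (C2), and also when (C2) holds only for an unknown subfamily of size $\gg Kn^{-1/4}$. It also holds when $K=o(n^{1/4})$ and some unknown pair of candidates is independent.*

Thus (D) can replace both (C1b) and (C2), with no tuning. It is strictly weaker. The example of Section 2.2 satisfies (C1a) and (D), while $K=2$ and $\rho=1+(1-2q)^2$ is arbitrarily close to $K$.

#### 2.3.3 Necessity of the Diversity Condition

No estimator can improve the term $\omega$ in Theorem 1 by more than a constant factor.

**Theorem 2.** *Fix $\omega\in(0,1]$. Let $\delta=n^{-1/2}$ and $\gamma=n^{-1/12}$, and let $K$ depend arbitrarily on $n$. Consider all models of Theorem 1 with $\mathbb P\{\Lambda(\gamma)>\omega\}\le\omega$. For large $n$, the minimax risk for estimating $P^*_{i.}$ under $\ell$ lies between $c\omega$ and $C\omega$. If the truth and the candidates must be Euclidean, of unrestricted dimension, it is still at least $c\omega^2$.*

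#### 2.3.4 The Exact Signal Strength Threshold

By Proposition 1(a), nonnegative candidates satisfying (C1a) cannot have $\|P^*_{i.}\|\ll\sigma\sqrt n$. To study that regime, we let the candidates be arbitrary symmetric matrices. The Gaussian lower bound of MSZ also permits negative entries. We assume (A1) for all $K+m$ candidates, together with two further conditions.

- **(A2)** For each $i$ there is an event $\Omega_i$, determined by the pool, on which the lengths $\|P^*_{i.}+h_i^{(k)}\|$, $k\le K$, are positive and within a factor $2$ of each other. For some $N\in[1,n]$,
$$\mathbb E\Big[1_{\Omega_i}\big\|[h_i^{(1)},\dots,h_i^{(K)}]\big\|^2\Big]\le KN\delta^2\|P^*_{i.}\|^2,$$
where the matrix norm is the spectral norm.
- **(A3)** The pool, regarded as one random object, and the $m$ voters are mutually independent.

Condition (A2), with $N\lesssim n\rho/K$ and $\mathbb P(\Omega_i)\to1$, is what MSZ extract from (C1a) and (C1b) for $K=o(n)$. See their Lemma 1, whose proof treats the distortions as jointly sub-Gaussian, and the length estimates that follow it. For $K=1$, (A2) follows from (A1) alone, with $N=n$ and $\mathbb P(\Omega_i^c)\le\delta^2$. Condition (A3) is vacuous for $m=0$.

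**Theorem 3.** *Assume (A1)–(A3) and put*
$$\psi=\delta\,\max(1,N\delta)^{1/(2m+1)} .$$
*There is an absolute constant $C_0$ such that Algorithm 2 with $\tau=C_0\psi$ satisfies, for every $i$,*
$$\mathbb E\,\ell(\check P_{i.},P^*_{i.})\le C\psi+2\,\mathbb P(\Omega_i^c).$$
*If $m\ge1$ and the voters belong to $\mathcal N$, then $\tau=4\delta$ gives the same bound with $\delta$ in place of $\psi$.*

**Theorem 4.** *Let $n\ge8$, $N\in[1,n]$, $\delta\in(0,1]$, $K\ge1$ and $m\ge0$. Consider all models with symmetric candidates that satisfy (A1)–(A3) with $\mathbb P(\Omega_i)=1$. For every $i$, the minimax risk for estimating $P^*_{i.}$ from all $K+m$ matrices is at least*

*(a) $c\min\{1,\delta^2N^{1/(m+1)}\}$, even if $P^*$ is known to be Euclidean;*

*(b) $c\min\{1,\psi\}$ over $P^*\in\mathcal N$, provided that $N\delta\ge2^{m+6}$.*

Since $\psi=\max\{\delta,(\delta N^{1/(2m+2)})^{(2m+2)/(2m+1)}\}$, uniformly consistent estimation in this class is possible **if and only if**
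$$1/\delta\gg N^{1/(2m+2)}.\tag{2.2}$$
This holds however $m$ varies with $n$. For $N\asymp n\rho/K$, condition (2.2) reads
$$\|P^*_{i.}\|/\sigma\gg\big(\sqrt{n\rho/K}\big)^{1/(m+1)},$$
which is the signal strength condition in (C2) when $m=0$.

Given $L$ independent candidates, take one as the pool and the others as voters. The requirement becomes $1/\delta\gg n^{1/(2L)}$. Two candidates already lower it from $n^{1/2}$ to $n^{1/4}$, and with $\log n$ candidates any diverging signal strength suffices.

## 3 DISCUSSION

In the MSZ model, the obstruction to consensus is a distortion that the candidates share as an eigenvector. Strong correlation alone need not be an obstruction. The results also answer a question in the discussion of MSZ: other forms of combination can do better than their weighted average, and can succeed where every row-wise linear combination fails.

Some questions remain. The distortions in the proof of Theorem 4 are heavy-tailed, so the exact threshold within the sub-Gaussian subclass is not determined. For Euclidean truths our bounds match in the consistency threshold but not in the rate. We do not claim that the exponent $1/6$ after Theorem 1 is optimal. Algorithm 2, unlike Algorithm 1, must be told $\delta$, $N$ and which candidates are voters. Finally, (A1) with small $\delta$ excludes substantial systematic bias, as (C1a) does, and we have not tested the filters on data.

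---

# Supplement

## A Proof of Main Theorems

### A.1 Notations and Auxiliary Lemmas

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For symmetric $M$, let $|M|=(M^2)^{1/2}$, and let $M^\circ$ be $M$ with its diagonal set to zero. Scalars added to matrices stand for multiples of $I$.

For the upper bounds we rescale (2.1) so that $D:=P^*$ satisfies $\|Du_0\|=1$. Then $E_k=A_k-D$. We may assume $\delta\le1/18$, since otherwise these bounds are trivial.

For nonzero vectors, $2\ell(u,v)$ is the squared distance between their normalizations. Hence, also for $u=0$,
$$\ell(u,v)\le2\|u-v\|^2/\|v\|^2,\qquad \ell(v,v')\le2\ell(u,v)+2\ell(u,v').\tag{A.1}$$
The following lemmas are proved in Section A.7.

**Lemma 1.** *Let $M\in\mathcal N$ satisfy $\|Mu_0\|=1$. Let $x=Me_i/\|Me_i\|$ and $\theta>0$.*

*(a) $\|M\|_F\le2$, and $1\{|M|>\theta\}$ has rank at most $4/\theta$.*

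*(b) $|M|_{ii}\le2\|Me_i\|^2$. Moreover $x=Mw+z$, where $w$ is in the range of $1\{|M|>\theta\}$, $z=1\{|M|\le\theta\}x$, $\|w\|^2\le2/\theta$ and $\|z\|^2\le2\theta$.*

*(c) $\langle x,u_0+2Mu_0\rangle\ge1$.*

**Lemma 2.** *Let $P^{(k)}$ be symmetric and satisfy (A1) with $\delta\le1/18$. There is a deterministic $c_k>0$ such that $\Delta_k=\operatorname{diag}(c_{1,k},\dots,c_{n,k})/c_k$ and $B_k=P^{(k)}/c_k$ satisfy*
$$\|\Delta_kD\|_F\le4,\qquad\|(\Delta_k-I)D\|_F\le36\delta,\qquad\|(B_k-D)v\|_{L^2}\le40\delta\|v\|$$
*for deterministic $v$. There is also an event $\mathcal G_k$ with $\mathbb P(\mathcal G_k^c)\le C\delta^2$ such that*
$$\|1_{\mathcal G_k}E_kv\|_{L^2}\le C\delta\|v\|.\tag{A.2}$$
*If $P^{(k)}\in\mathcal N$, then (A.2) holds without the indicator.*

### A.2 Guarantee for the Agreement Filter: Proof of Theorem 1

We may assume $\delta\le t$, since otherwise $R\ge1$. Fix $i$, drop it from the scores, and write
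$$y=\frac{De_i}{\|De_i\|},\qquad h_k=\frac{h_i^{(k)}}{\|De_i\|},\qquad\nu_k=\|y+h_k\|,\qquad x_k=\frac{y+h_k}{\nu_k}.$$
Let $x=K^{-1/2}\sum_k\hat s_kx_k$ and $a=\langle x,y\rangle$. Then $\|x\|\le1$, and $\hat P_{i.}$ is a positive multiple of $Fx$.

Let $\bar A$ be the mean of the $A_k$. We have
$$\Gamma(\lambda)=(\bar A-\lambda)^2+\frac1K\sum_k(A_k-\bar A)^2\succeq(\bar A-\lambda)^2.$$
Inversion reverses this order, and $\frac t\pi\int((\mu-\lambda)^2+t^2)^{-1}d\lambda=1$ for real $\mu$. Hence $0\preceq F\preceq I$.

Split $F=F_0+F_1$ into the integrals over $|\lambda|\le\omega$ and $|\lambda|>\omega$. Both parts lie between $0$ and $I$. With $Q=1\{|D|>t\}$ and $Q^\perp=I-Q$,
$$Fx-ay=a(F_1y-y)+F_0x+F_1Q^\perp x+F_1(Qx-ay).\tag{A.3}$$
We bound the four terms in order.

**The signal passes through the filter.** Let $v=((D-\lambda)^2+t^2)^{-1}y$, which is deterministic. Put $\kappa=\langle y,v\rangle=\|(D-\lambda)v\|^2+t^2\|v\|^2$. By (A.2),
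$$\mathbb E\,v^\top(\Gamma(\lambda)+t^2)v\le\big(\|(D-\lambda)v\|+C\delta\|v\|\big)^2+t^2\|v\|^2\le(1+C\delta/t)\kappa .$$
For positive definite $M$ we have $y^\top M^{-1}y\ge2\langle y,v\rangle-v^\top Mv$. Therefore
$$\mathbb E\,y^\top(\Gamma(\lambda)+t^2)^{-1}y\ge(1-C\delta/t)\,y^\top((D-\lambda)^2+t^2)^{-1}y.\tag{A.4}$$

Define $\phi(\mu)=\frac t\pi\int_{-\omega}^{\omega}((\mu-\lambda)^2+t^2)^{-1}d\lambda\in[0,1]$. Then $|\mu|\phi(\mu)\le2\omega$. This is clear for $|\mu|\le2\omega$, and otherwise the denominator is at least $\mu^2/4+t^2\ge|\mu|t$. Lemma 1(b) now gives
$$y^\top\phi(D)y\le2\omega|D|_{ii}/\|De_i\|^2\le4\omega.$$
Integrating (A.4) over $|\lambda|>\omega$, we obtain
$$\mathbb E\|y-F_1y\|^2\le1-\mathbb E\,y^\top F_1y\le4\omega+C\delta/t.\tag{A.5}$$

**Small values of $\lambda$ contribute little.** By Lemma 1(b) for $A_k$, write $x_k=A_kw_k+z_k$ with $\|w_k\|^2\le2/\omega$ and $\|z_k\|^2\le2\omega$. The vectors $w=K^{-1/2}\sum_k\hat s_kw_k$ and $z=K^{-1/2}\sum_k\hat s_kz_k$ obey the same bounds. We have
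$$x=\chi_\lambda+\lambda w+z,\qquad\chi_\lambda=K^{-1/2}\sum_k\hat s_k(A_k-\lambda)w_k .$$
By Cauchy–Schwarz, $\langle\chi_\lambda,v\rangle^2\le(2/\omega)\,v^\top\Gamma(\lambda)v$ for every $v$. Thus $\chi_\lambda^\top(\Gamma(\lambda)+t^2)^{-1}\chi_\lambda\le2/\omega$. Integrating over $|\lambda|\le\omega$ gives
$$\|F_0x\|^2\le x^\top F_0x\le3\Big(\frac{4t}\pi+\omega^2\|w\|^2+\|z\|^2\Big)\le C(t+\omega).\tag{A.6}$$

**The distortion is removed.** Let $\zeta^2=K^{-1}\sum_k\|E_kQ\|_F^2$. By (A.2) and Lemma 1(a), $\mathbb E\zeta^2\le C\delta^2/t$. So the event $\mathcal E_1=\{\zeta\le t,\ \Lambda(\gamma)\le\omega\}$ fails with probability at most $CR$. For every $v$,
$$(E_k-\lambda)Q^\perp v=Q^\perp(A_k-\lambda)v-DQ^\perp v+QE_kQ^\perp v-Q^\perp E_kQv .$$
Take the root mean square of the norms over $k$, and use the symmetry of $E_k$. On $\mathcal E_1$, for $|\lambda|>\omega$, the definition of $\Lambda$ yields
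$$\gamma\|Q^\perp v\|\le(v^\top\Gamma(\lambda)v)^{1/2}+3t\|v\|\le\sqrt{10}\,\big(v^\top(\Gamma(\lambda)+t^2)v\big)^{1/2}.$$
Consequently $\|Q^\perp(\Gamma(\lambda)+t^2)^{-1}Q^\perp\|\le10/\gamma^2$. Use this for $\omega<|\lambda|\le3$, and use $\Gamma(\lambda)\succeq(|\lambda|-2)^2$ for $|\lambda|>3$. On $\mathcal E_1$ we get
$$\|F_1Q^\perp x\|^2\le\|Q^\perp F_1Q^\perp\|\le Ct/\gamma^2.\tag{A.7}$$

**The meta-distance is accurate on the range of $Q$.** We have
$$Qx_k-s_ky=\big(Qh_k-Q^\perp y-\langle h_k,y\rangle y\big)/\nu_k .$$
Outside an event of probability at most $4\delta^2$, $|\langle h_k,y\rangle|\le1/2$ and hence $\nu_k\ge1/2$. The left side always has norm at most $2$. Also $\mathbb E\|Qh_k\|^2\le4\delta^2/t$ and $\|Q^\perp y\|^2\le2t$. By Cauchy–Schwarz,
$$\mathbb E\|Qx-ay\|^2\le\frac1K\sum_k\mathbb E\|Qx_k-s_ky\|^2\le C(t+\delta^2/t).\tag{A.8}$$

**Lower bound of $a$.** Let $g=u_0+2Du_0$, so that $\|g\|\le3$. Call $k$ *good* if
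$$\|E_ku_0\|\le\tfrac14,\qquad\langle h_k,g\rangle\le1,\qquad|\langle h_k,y\rangle|\le\tfrac12 .$$
For good $k$, Lemma 1(c) gives $\langle x_k,g\rangle\ge1/2$. Hence $\nu_k\le8$ and $s_k\ge1/16$. Each $k$ is good with probability at least $1-C\delta^2$. By Markov's inequality, the event $\mathcal E_2$ that at most $10^{-4}K$ indices are not good has probability at least $1-C\delta^2$.

On $\mathcal E_2$ we have $\|s\|\ge\sqrt K/17$. The Gram matrix $G$ of the $x_k$ has entries in $[0,1]$ and satisfies $G\succeq ss^\top$. So $\|\hat s\|_1^2\ge\|G\|\ge\|s\|^2$. The indices that are not good contribute at most $\sqrt K/100$ to $\|\hat s\|_1$, and every $s_k$ is nonnegative. Therefore
$$a=K^{-1/2}\langle\hat s,s\rangle\ge\tfrac1{16}\big(\tfrac1{17}-\tfrac1{100}\big).$$

**Completing the proof.** Apply (A.1) to $Fx$ and $ay$ on $\mathcal E_1\cap\mathcal E_2$, and use $\ell\le2$ elsewhere. Since $2\delta/t\le t+\delta^2/t^3$, equations (A.3) and (A.5)–(A.8) give $\mathbb E\,\ell(Fx,y)\le CR$.

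Next, $\max_k|\tilde s_k-s_k|^2\le2\ell(Fx,y)$. On $\mathcal E_2$, (A.1) also gives $\ell(\tilde s,s)\le C\max_k|\tilde s_k-s_k|^2$. This proves all three bounds. ∎

### A.3 Sufficient Conditions for (D): Proof of Proposition 1 and Corollary 1

**Part (a).** Let $h=h_i^{(k)}$. It is centred and $h_j\ge-P^*_{ij}$, so $\mathbb E|h_j|\le2P^*_{ij}$. By Hölder's inequality and sub-Gaussianity,
$$\mathbb Eh_j^2\le(\mathbb E|h_j|)^{2/3}(\mathbb Eh_j^4)^{1/3}\le C(P^*_{ij})^{2/3}\sigma^{4/3}.$$
Summing over $j$ gives $c_0n\sigma^2/2\le Cn^{2/3}\|P^*_{i.}\|^{2/3}\sigma^{4/3}$ for large $n$. This is (a).

**Part (b).** Let $\bar E_{\mathcal S}$ be the mean of $E_k$ over $\mathcal S$, and put $\gamma'=\gamma/\sqrt\beta$. Any pair $(\lambda,v)$ in the definition of $\Lambda(\gamma)$ satisfies $\|\bar E_{\mathcal S}v-\lambda v\|\le\gamma'$. Hence $\Lambda(\gamma)\le\|\bar E_{\mathcal S}\|+\gamma'$.

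Let $H_k$ have rows $h_i^{(k)}$. Then
$$E_k=(A_k-B_k)+(\Delta_k-I)D+\Delta_kH_k .$$
Since $B_k=\|B_ku_0\|A_k$, we have $\|A_k-B_k\|_F\le2\|(B_k-D)u_0\|$. By Lemma 2, the first two terms have expected Frobenius norm at most $C\delta$.

For deterministic coefficients $\alpha$, bounding the trace of each cross-covariance by $n$ times its norm gives
$$\mathbb E\Big\|\sum_{k\in\mathcal S}\alpha_kh_i^{(k)}\Big\|^2\le n\rho_{\mathcal S}\,\delta^2\|De_i\|^2\|\alpha\|^2 .$$
Take $\alpha_k=(\Delta_k)_{ii}/|\mathcal S|$ and sum over $i$. The mean of the matrices $\Delta_kH_k$ over $\mathcal S$ thus has expected squared Frobenius norm at most $16n\rho_{\mathcal S}\delta^2/|\mathcal S|$. This proves (b).

**Part (c).** For $(\lambda,v)$ as above,
$$\|\bar E_{\mathcal S}\bar E_{\mathcal T}\|\ge\langle\bar E_{\mathcal S}v,\bar E_{\mathcal T}v\rangle\ge(|\lambda|-\gamma')^2-2\gamma'^2 .$$
So $\Lambda(\gamma)\le\|\bar E_{\mathcal S}\bar E_{\mathcal T}\|^{1/2}+3\gamma'$. For $k\in\mathcal S$ and $l\in\mathcal T$, condition on $E_l$ and apply (A.2) to its columns. This gives $\mathbb E\|E_kE_l\|_F^2\le C\delta^2\,\mathbb E\|E_l\|_F^2\le C\delta^2$. Averaging and Jensen's inequality prove (c).

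**Corollary 1.** By (a), the last two terms of $R$ vanish when $t=n^{-1/4}$ and $\gamma\gg n^{-1/8}$. Under (D), the first two vanish if $\omega\to0$ slowly enough. When $\beta\gg n^{-1/4}$, choose $n^{-1/8}\ll\gamma\ll\sqrt\beta$ and apply (b) or (c). A single independent pair corresponds to $\beta=1/K$. ∎

**The example of Section 2.2.** Write $\xi=\xi^{(k)}$ and $\xi'=(w_j\xi_j)_j$. The four possible distances are $0,4,3,5$, and checking each case gives
$$P^*=3\cdot\mathbf 1\mathbf 1^\top-ww^\top-2I,\qquad P^{(k)}-P^*=2I-\tfrac32\xi\xi^\top-\tfrac12\xi'\xi'^\top .$$
The off-diagonal entries of $h_i^{(k)}$ are independent signs multiplied by $2$ or $1$. So (C1a) holds with $\sigma=2$, and $\rho=1+(1-2q)^2$.

After division by $n$, and up to $o_P(1)$, the true row has squared norm $10$ and is orthogonal to both distortions. The distortions have squared norm $5/2$ and inner product $\pm\frac52(1-2q)$. A combination with coefficients $\alpha_1,\alpha_2$ therefore has signal energy $10(\alpha_1+\alpha_2)^2$ and distortion energy at least $5q(\alpha_1^2+\alpha_2^2)\ge\frac52q(\alpha_1+\alpha_2)^2$. This gives the stated bound on the cosine.

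Both $\|P^*u_0\|$ and $\|P^{(k)}u_0\|$ equal $3n+O_P(\sqrt n)$. So $E_k$ is within $O_P(n^{-1/2})$, in spectral norm, of a matrix with range $U_k=\operatorname{span}(\xi,\xi')$. Any $(\lambda,v)$ in the definition of $\Lambda$ satisfies
$$|\lambda|\operatorname{dist}(v,U_k)\le\sqrt2\gamma+O_P(n^{-1/2}),\qquad k=1,2.$$
The cosines of both principal angles between $U_1$ and $U_2$ tend to $1-2q<1$, so one of these two distances is bounded away from zero. Hence $\Lambda(\gamma)=O_P(\gamma+n^{-1/2})$, and (D) holds with $\gamma=n^{-1/12}$.

### A.4 Necessity of the Diversity Condition: Proof of Theorem 2

The upper bound is Theorem 1 with $t=n^{-1/4}$. For the lower bound, take sign vectors $w_1,\dots,w_r$ and $0<a\le1/(2r)$. Set
$$M=\Big(\mathbf 1\mathbf 1^\top-a\sum_{j\le r}w_jw_j^\top\Big)^\circ=(1-ar)M_0+a\sum_{j\le r}(\mathbf 1\mathbf 1^\top-w_jw_j^\top),\tag{A.9}$$
where $M_0=\mathbf 1\mathbf 1^\top-I$. The second expression shows that $M\in\mathcal N$. For $r=1$, $M$ is Euclidean, realized by the points $(\sqrt a\,w_1(l),(1-a)e_l/\sqrt2)$.

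Fix $r$ and $a\le\omega/2$. Draw the $w_j$ independently and uniformly, and let every candidate equal $M$. There are two explanations of these data.

In the first, the truth is $M_0$. The off-diagonal entries of each distortion row are independent and centred with variance $a^2r\le1/4$, so (A1) holds. By the law of large numbers, $\|E_k\|\to a$ in probability. Since $\Lambda(\gamma)\le\|E_1\|+\gamma$, this model belongs to the class for large $n$.

In the second, the truth is $M$, drawn from a prior, and there is no distortion. Then $\Lambda(\gamma)=\gamma\le\omega$ for large $n$.

The cosine between the $i$-th rows of $M$ and $M_0$ tends in probability to $(1+a^2r)^{-1/2}$. By (A.1), every estimator has risk at least $ca^2r$ under one of the explanations. Take $r=\lceil1/\omega\rceil$ and $a=1/(2r)$ for the first claim. Take $r=1$ and $a=\omega/2$ for the Euclidean claim. ∎

### A.5 Guarantee for the Voting Filter: Proof of Theorem 3

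Keep the notation $y,h_k$ of Section A.2. On $\Omega=\Omega_i$, the pool average is a positive multiple of $y+h$. Here $h=\sum_{k\le K}\alpha_kh_k$, with $\sum_k\alpha_k=1$ and $0<\alpha_k\le2/K$. Set $h=0$ off $\Omega$. Since $\|\alpha\|^2\le2/K$, conditions (A1) and (A2) give
$$\mathbb E\,hh^\top\preceq2\delta^2I,\qquad\mathbb E\|h\|^2\le2N\delta^2.\tag{A.10}$$
Together with (A.1), this proves the case $m=0$.

Let $m\ge1$. The theorem is trivial if $\tau>1$, so assume $4\delta\le\tau\le1$. Put
$$\eta=\delta/\tau,\qquad\Pi_k=1\{|A_k|>\tau\},\qquad Q=1\{|D|>\tau/2\}.$$

**One voter.** For deterministic $v$ in the range of $Q^\perp$ and $w$ in the range of $1\{|D|>2\tau\}$, we claim that
$$\|\Pi_kv\|_{L^2}\le C_1\eta\|v\|,\qquad\|(I-\Pi_k)Dw\|_{L^2}\le C\delta\|w\|.\tag{A.11}$$
Since $A_k=D+E_k$, we have
$$\|\Pi_kv\|\le\tau^{-1}\big(\|\Pi_kDv\|+\|E_kv\|\big),\qquad\|(I-\Pi_k)Dw\|\le\tau\|(I-\Pi_k)w\|+\|E_kw\|.$$
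Let $\kappa_1,\kappa_2$ be the suprema, over unit $v$ and $w$, of the left sides of (A.11) with the factor $1_{\mathcal G_k}$ inserted. Both subspaces are invariant under $D$. Also $\|Dv\|\le\tau\|v\|/2$, and $w=Dw'$ for some $w'$ in the same subspace with $\|w'\|\le\|w\|/(2\tau)$. So (A.2) gives
$$\kappa_1\le\kappa_1/2+C\eta,\qquad\kappa_2\le\kappa_2/2+C\delta.$$
The event $\mathcal G_k^c$ adds at most $C\delta$ to each supremum, and $\delta\le\eta$. This proves (A.11).

**The signal.** By Lemma 1(b) with $\theta=2\tau$, write $y=Dw+z$ with $\|w\|^2\le1/\tau$ and $\|z\|^2\le4\tau$. Since $I-\hat\Pi\preceq(I-S)/\eta$, (A.11) gives
$$\mathbb E\|(I-\hat\Pi)y\|^2\le8\tau+\frac{C\delta^2}{\eta\tau}\le C\tau.\tag{A.12}$$

**Noise near the signal subspace.** Put $T_k=Q^\perp\Pi_kQ^\perp$, $T=Q^\perp SQ^\perp$ and $\Pi'=1\{T>1-2\eta\}$. We use the Davis–Kahan argument in Frobenius norm. If $Sv=\mu v$ and $Tv'=\mu'v'$, then $(\mu-\mu')\langle v,v'\rangle=v^\top(S-T)v'$. Sum the squares over orthonormal eigenvectors with $\mu\ge1-\eta$ and $\mu'\le1-2\eta$. Since $S-T=QS+Q^\perp SQ$, this gives
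$$\|\hat\Pi(I-\Pi')\|_F^2\le\frac{\|S-T\|_F^2}{\eta^2}\le\frac{2\operatorname{rank}Q}{\eta^2}\le\frac{16}{\tau\eta^2}.$$
The vector $h$ is independent of the voters, so (A.10) yields
$$\mathbb E\|\hat\Pi(I-\Pi')h\|^2\le32\tau.\tag{A.13}$$

**Noise accepted by nearly all voters.** Let $v$ be deterministic. If the word $k_1,\dots,k_l$ contains $d$ distinct voters, then
$$\|T_{k_l}\cdots T_{k_1}v\|_{L^2}\le(C_1\eta)^d\|v\|.$$
Indeed, at the first occurrence of a voter, its matrix is independent of the vector it acts on, so (A.11) applies. At later occurrences it is a contraction.

For $u>0$, expand
$$e^{-um(I-T)}=\sum_{l\ge0}\ \sum_{k_1,\dots,k_l}\frac{e^{-um}u^l}{l!}\,T_{k_l}\cdots T_{k_1}.$$
The coefficients form a probability distribution on words. Under it, the $m$ letter counts are independent Poisson variables with mean $u$. By Minkowski's inequality,
$$\|e^{-um(I-T)}v\|_{L^2}\le(e^{-u}+C_1\eta)^m\|v\|.$$
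The spectral theorem gives $\|\Pi'v\|\le e^{2u\eta m}\|e^{-um(I-T)}v\|$. Take $u=\log(1/\eta)$, so that $u\eta\le1/e$. Then $\|\Pi'v\|_{L^2}\le(C_2\eta)^m\|v\|$. Conditioning on $h$ and using (A.10),
$$\mathbb E\|\Pi'h\|^2\le2N\delta^2(C_2\delta/\tau)^{2m}.\tag{A.14}$$

**Completing the proof.** By (A.1) and (A.12)–(A.14),
$$\mathbb E\,\ell(\check P_{i.},P^*_{i.})\le C\big\{\tau+N\delta^2(C_2\delta/\tau)^{2m}\big\}+2\,\mathbb P(\Omega^c).$$
Take $C_0=\max(4,C_2)$ and note that $N\delta^2(\delta/\psi)^{2m}\le\psi$. This proves the first claim.

If the voters belong to $\mathcal N$, Lemma 1(a) gives $\operatorname{rank}\hat\Pi\le\frac43\operatorname{tr}S\le C/\tau$. Hence $\mathbb E\|\hat\Pi h\|^2\le C\delta^2/\tau$ by (A.10). Combining this with (A.12) at $\tau=4\delta$ proves the second claim. ∎

### A.6 Necessity of the Signal Strength Condition: Proof of Theorem 4

**The truths.** Choose $q$ with $2^q\le n<2^{q+1}$. Label the samples by elements of $\mathbb Z_2^q$, using each label once or twice. Let $w_0=\mathbf 1,w_1,\dots,w_J$ be the sign vectors obtained from distinct characters of this group, where $J+1\le2^{q-1}$. This permits $J=2$ and every $J\le N/8$. Orthogonality of characters gives, for all $v$, $\alpha$ and $i$,
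$$\sum_j\langle w_j,v\rangle^2\le2n\|v\|^2,\qquad\sum_{l\ne i}\Big(\sum_j\alpha_jw_j(l)\Big)^2\ge(2^q-J-1)\|\alpha\|^2\ge\frac n4\|\alpha\|^2.\tag{A.15}$$

Divide $\{1,\dots,J\}$ into $r$ blocks of size $b$, and let $0<a\le1/(2r)$. For $z\in\mathbb R^J$ put
$$M(z)=\Big(\mathbf 1\mathbf 1^\top-a\sum_{j=1}^Jz_jw_jw_j^\top\Big)^\circ .$$
By (A.15), no row of $M(z)$ vanishes.

The truth is $M(\theta)$, where $\theta\in\{0,1\}^J$ has one active index in each block, chosen uniformly and independently. By (A.9), it lies in $\mathcal N$ and is Euclidean when $r=1$. Its $i$-th row $y_\theta$ satisfies $n/8\le\|y_\theta\|^2\le9n/4$.

If $\theta$ and $\theta'$ differ in $d$ blocks, (A.15) gives $\|y_\theta-\kappa y_{\theta'}\|^2\ge na^2d/4$ for every real $\kappa$. Therefore
$$\ell(y_\theta,y_{\theta'})\ge\tfrac12\sin^2\angle(y_\theta,y_{\theta'})\ge a^2d/18.\tag{A.16}$$

**A two-point bound.** Take $r=1$, $b=2$ and $a=\delta/4$, and let every candidate equal $M(0)$. The distortion rows are deterministic, with squared norm at most $a^2n\le\delta^2\|y_\theta\|^2$. So (A1)–(A3) hold for both values of $\theta$, and the data do not depend on $\theta$. By (A.1) and (A.16), the minimax risk is at least $c\delta^2$.

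**The distortions.** Now let $b\ge3$ and $rb\le N/8$. Set
$$p=(b-1)^{-1/(m+1)},\qquad a^2=\min\Big\{\frac{\delta^2(1-p)}{16p},\frac1{4r^2}\Big\}.$$
Given $\theta$, let $Z$ have independent coordinates. At an active index, $Z_j=1$. At any other index, $Z_j=1$ with probability $p$ and $Z_j=-p/(1-p)$ otherwise. Then $\mathbb EZ=\theta$ and $\operatorname{Var}Z_j\le p/(1-p)$.

Draw $m+1$ independent copies of $M(Z)$. Repeat the first $K$ times to form the pool, and use the others as voters. Take $c_{i,k}=1$. By (A.15), each distortion row $h$ satisfies
$$\mathbb E\langle h,v\rangle^2\le\frac{2na^2p}{1-p}\|v\|^2\le\frac{\delta^2n}8\|v\|^2,\qquad\mathbb E\|h\|^2\le\frac{Jna^2p}{1-p}\le\frac{N\delta^2n}8 .$$
Thus (A1)–(A3) hold with $\mathbb P(\Omega_i)=1$.

**The Bayes risk.** Reveal all $m+1$ copies of $Z$ to the estimator. Say that $j$ *survives* if $Z_j=1$ in every copy. All survivors in a block have the same likelihood of being active, and other indices have likelihood zero. So the posterior in each block is uniform on its survivors.

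An inactive index survives with probability $p^{m+1}=1/(b-1)$. Each block therefore has at least two survivors with probability at least $1-1/e>1/2$. Hence two independent posterior draws differ in at least $r/4$ blocks on average. By (A.1) and (A.16), every estimator has Bayes risk at least
$$cra^2\ge c\min\Big\{r\delta^2\big((b-1)^{1/(m+1)}-1\big),\ \frac1r\Big\}.\tag{A.17}$$

**Part (a).** For $N<32$, the two-point bound suffices. Otherwise take $r=1$ and $b=\lfloor N/8\rfloor$, so that $b-1\ge N/16$. Combine (A.17) with the two-point bound, using $\max(1,x-1)\ge x/2$. This gives $c\min\{1,\delta^2N^{1/(m+1)}\}$. All truths used here are Euclidean.

**Part (b).** Here $\psi^{2m+1}=N\delta^{2m+2}$. If $\psi>1$, part (a) gives a constant lower bound. Otherwise take $r=\lceil1/\psi\rceil\le2/\psi$ and $b=\lfloor N/(8r)\rfloor$. Since $N\psi\ge N\delta\ge2^{m+6}$,
$$b-1\ge N\psi/16-2\ge N\psi/32\ge2^{m+1}.$$
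Moreover $N\psi=(\psi/\delta)^{2m+2}$. It follows that
$$(b-1)^{1/(m+1)}-1\ge\tfrac12(b-1)^{1/(m+1)}\ge(\psi/\delta)^2/64,$$
and (A.17) is at least $c\psi$. ∎

### A.7 Proof of Auxiliary Lemmas 1 and 2

**Proof of Lemma 1.** Put $y=Me_i$, which is nonzero by the triangle inequality. Put $d=M\mathbf 1/n$, so that $\|d\|=n^{-1/2}$ and $d/\|d\|=Mu_0$. Averaging the triangle inequality over a third point gives
$$M_{ij}\le d_i+d_j,\qquad d_j\le M_{ij}+d_i.\tag{A.18}$$
The first inequality implies $\|M\|_F\le2\sqrt n\|d\|=2$.

The matrix $M$ is nonzero, has trace zero, and is negative semidefinite on a hyperplane. It therefore has exactly one positive eigenvalue $\lambda_1$, with unit eigenvector $v$. Hence $\lambda_1=\|M\|\in[1,2]$ and $|M|=2\lambda_1vv^\top-M$. Thus $\operatorname{tr}|M|\le4$, which proves (a).

Since $M_{ii}=0$,
$$|M|_{ii}=2\lambda_1v_i^2=2\langle y,v\rangle^2/\lambda_1\le2\|y\|^2 .$$
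Take $w=1\{|M|>\theta\}e_i/\|y\|$. The inequalities $1\{|M|>\theta\}\preceq|M|/\theta$ and $M^2\,1\{|M|\le\theta\}\preceq\theta|M|$ give the rest of (b).

Finally, $\sqrt n\,d_i=\langle y,u_0\rangle\le\|y\|$, so the second inequality in (A.18) gives $\|d\|\le2\|y\|$. The first then gives
$$\|y\|^2\le d_i\langle y,\mathbf 1\rangle+\langle y,d\rangle\le\|y\|\langle y,u_0\rangle+2\|y\|\langle y,Mu_0\rangle,$$
which is (c). ∎

**Proof of Lemma 2.** For $f\in\mathbb R^n$, let $\mathcal Q(f)=\sum_{i,j}(f_i-f_j)^2D_{ij}^2$. Suppose that $f\ge0$ vanishes on a set $V$ with $|V|\ge n/2$. We have
$$f_i^2\le2(f_i-f_j)^2+2\min(f_i,f_j)^2,\qquad D_{ij}^2\le\frac2{|V|}\sum_{l\in V}(D_{il}^2+D_{jl}^2).$$
These imply
$$\sum_{i,j}f_i^2D_{ij}^2\le2\mathcal Q(f)+\frac{8n}{|V|}\sum_i\sum_{l\in V}f_i^2D_{il}^2\le18\,\mathcal Q(f).$$
Since $\mathcal Q(f_+)+\mathcal Q(f_-)\le\mathcal Q(f)$, the same bound holds for every $f$ with median zero.

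Let $c_k$ be a median of $c_{1,k},\dots,c_{n,k}$, and apply this bound to $f_i=c_{i,k}/c_k-1$. It gives
$$\|(\Delta_k-I)D\|_F^2\le18\|\Delta_kD-D\Delta_k\|_F^2.$$
The matrix $\mathbb EB_k=\Delta_k(D+\mathbb EH_k)$ is symmetric. By (A1), row $i$ of $\mathbb EH_k$ has norm at most $\delta\|De_i\|$. Hence
$$\|\Delta_kD-D\Delta_k\|_F\le2\|\Delta_k\mathbb EH_k\|_F\le2\delta\|\Delta_kD\|_F.$$
So $\|(\Delta_k-I)D\|_F\le9\delta\|\Delta_kD\|_F$. As $9\delta\le1/2$ and $\|D\|_F\le2$, the first two bounds follow. The third follows from $B_k-D=(\Delta_k-I)D+\Delta_kH_k$ and $\|\Delta_kH_kv\|_{L^2}\le\delta\|\Delta_kD\|_F\|v\|$.

Let $\mathcal G_k=\{\|(B_k-D)u_0\|\le1/2\}$. Markov's inequality gives $\mathbb P(\mathcal G_k^c)\le C\delta^2$. On $\mathcal G_k$, the identity $A_k=B_k/\|B_ku_0\|$ gives
$$\|E_kv\|\le2\|(B_k-D)v\|+4\|(B_k-D)u_0\|\,\|v\|,$$
which proves (A.2). If $P^{(k)}\in\mathcal N$, then $\|E_k\|\le4$ by Lemma 1(a). The event $\mathcal G_k^c$ then contributes at most $C\delta\|v\|$, so the indicator can be dropped. ∎
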